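# Learning Deep Random ReLU Generators without Expansion in the Presence of Noise and Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover the weights of a deep ReLU generator from its outputs alone. The outputs carry Gaussian noise of bounded covariance, and each is replaced by an arbitrary outlier with probability below 1/3. We assume independent Gaussian weights, and biases that center the pre-activations. The known widths lie anywhere between $n$ and $\rho n$, in any order, so layers may contract and need not be invertible. For depth $L\ge2$ and failure probability $\delta$, put $\Lambda=(2\rho)^L\delta^{-1}\log n$, and suppose that $\Lambda\le n^c$ for a small absolute constant $c$. We give an algorithm that uses $O(d^4\log d)$ samples, where $d$ is the output dimension, and $n^{O(1)}$ time. It recovers the Gram matrix of the first layer and every other weight matrix within Frobenius error $\Lambda^{O(1)}$, up to a relabeling of the neurons. The relative error is thus $\Lambda^{O(1)}/\sqrt n$. For bounded $\rho$, it vanishes up to a depth proportional to $\log n$. When the noise level and outlier probability are positive constants, this error is optimal up to the factor $\Lambda^{O(1)}$.

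## 1 Introduction

Deep generative models describe a distribution as the output of a neural network with Gaussian input (Goodfellow et al., 2014; Kingma, Welling, 2013). A basic question is whether the network can be recovered efficiently from its outputs, particularly when some of them are corrupted. Wu et al. (2019) answered it for one ReLU layer with nonnegative bias. Bulusu et al. (2022) allowed an outlier probability below 1/3, and proposed multi-layer networks as a next step. One natural approach is to learn the last layer, invert it, and repeat. This approach is unavailable when a layer contracts, since many activation vectors then give the same output. We recover deep random networks without inverting any layer.

We first review what is known beyond the single-layer setting of these papers and of Mazumdar, Rawat (2018). For worst-case weights, one hidden layer is already hard for statistical query algorithms (Chen et al., 2022). Wu et al. (2019) learn one additional linear layer under a separability condition. Arora et al. (2014) learn deep random threshold networks with sparse weights and sparse activations. Allen-Zhu, Li (2023) learn generators of constant depth with sparse activations, given a linear view of every hidden layer. For dense Gaussian ReLU networks, Hand, Voroninski (2018) and Lei et al. (2019) recover the input when the weights are known and every layer expands. We know of no published polynomial-time guarantee for recovering a dense deep generator with contracting layers from its outputs.

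Our method uses robust mean estimation (Diakonikolas et al., 2019; Zhu et al., 2022) to estimate the third and fourth output cumulants. Our expansion of these cumulants refines Gaussian equivalence (Goldt et al., 2021). It is related to cumulant propagation (Christiano et al., 2022) and to expansions in the inverse width (Roberts et al., 2022). The decomposition step draws on lifting and random contraction of tensors (Hopkins et al., 2016; Ma et al., 2016) and on repeated spectral splitting (Vempala, Xiao, 2015). Reading a layer order from a triangular influence matrix parallels Shimizu et al. (2006).

The contributions below concern Gaussian weights, centered pre-activations, and the size condition $\Lambda\le n^c$.

- *Cumulant structure:* Every neuron, however far from the output, contributes a two-dimensional component to the third cumulant. The weights between neurons are coefficients of the fourth cumulant (Proposition 1).
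- *Learning algorithm:* A spectral algorithm finds these components, although they outnumber the output coordinates (Proposition 2).
- *Error and complexity:* All layers are recovered with relative error $\Lambda^{O(1)}/\sqrt n$. Neither the exponent of the running time nor the tolerated outlier probability depends on the depth (Theorem 1). We also bound the Wasserstein error of the learned distribution (Corollary 1).
- *Lower bound:* With constant noise level and outlier probability, every estimator has relative error $\Omega(1/\sqrt d)$ in the last layer (Theorem 2).

Thus four output moments suffice to recover such a network, and they can be estimated well enough despite the outliers.

## 2 Deep ReLU Network Learning Problem

Let $L\ge2$, and let the widths be $n_0,\dots,n_L$, with $d=n_L$. For $z\sim\mathcal N(0,I_{n_0})$, define

$$h^0=z,\qquad g^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\mathrm{ReLU}(g^\ell)-\mathbb E_z\mathrm{ReLU}(g^\ell),\qquad x=\mathrm{ReLU}(g^L)+\xi. \tag{1}$$

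This is a ReLU network whose biases give every pre-activation mean zero. The noise $\xi$ is an independent centered Gaussian vector. Its covariance is unknown, is at most $I$, and may be zero.

We observe $N$ independent samples from Huber's contamination model $p\,\mathrm{Law}(x)+(1-p)\mathcal D_{\rm out}$, where $p>2/3$. The outlier distribution is arbitrary and may depend on the weights. The widths are known.

**Assumption 1.** *All weights are independent. The entries of $W^\ell$ are $\mathcal N(0,s_\ell)$, where $s_1=1/n_0$ and $s_\ell=1/(vn_{\ell-1})$ for $\ell\ge2$. Here $v=\frac12-\frac1{2\pi}$ is the variance of a rectified standard Gaussian.*

**Assumption 2.** *All widths lie in $[n,\rho n]$, where $n\ge3$. For the failure probability $\delta\in(0,1)$, the quantity $\Lambda=(2\rho)^L\delta^{-1}\log n$ is at most $n^c$, where $c>0$ is a sufficiently small absolute constant.*

Two ambiguities are unavoidable. Neurons within a hidden layer can be relabeled, and $W^1$ affects the distribution only through $W^1W^{1\mathsf T}$. We therefore estimate $W^1W^{1\mathsf T},W^2,\dots,W^L$ up to relabeling.

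We write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$, and $\tilde O(Y)$ for a quantity of norm $\lesssim Y$. By Assumption 2, $n$ is large and $\tilde O(n^{-1/2})$ is smaller than any fixed power of $1/\Lambda$ that we use. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Joint cumulants are written $\kappa(\cdot)$, and $\kappa_k(X)$ is the $k$-th cumulant tensor of $X$. Cumulants are always taken with the weights fixed. For a symmetric third-order tensor $T$, we write $T(a)$ for the matrix $T(a,\cdot,\cdot)$.

## 3 Robust Estimation Algorithm

We start from the identity $\mathrm{ReLU}(t)=t/2+\psi(t)$, where $\psi(t)=|t|/2$. For a standard Gaussian $\gamma$, set

$$\alpha=\mathbb E[\psi(\gamma)(\gamma^2-1)]=\frac1{\sqrt{2\pi}},\qquad \mu=\kappa_3(\psi(\gamma))=\frac{4-\pi}{4\pi}\,\alpha .$$

The linear part of the network carries layer $\ell$ to the output through $V_\ell=2^{-(L-\ell)}W^L\cdots W^{\ell+1}$, with $V_L=I$. Let $\Sigma^\ell=\mathrm{Cov}(g^\ell)$, so that $\Sigma^1=W^1W^{1\mathsf T}$.

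Index the $m=n_1+\dots+n_L$ neurons by $j$. For a neuron $j$ in layer $\ell$, define

$$a_j=V_\ell e_j,\qquad b_j=\tfrac12V_\ell\Sigma^\ell e_j,\qquad E_j=\mathrm{span}(a_j,b_j)\subset\mathbb R^d .$$

Let $P_j$ be the orthogonal projector onto $E_j$, and let $(a_j^*,b_j^*)$ be the basis of $E_j$ dual to $(a_j,b_j)$.

We also need two $m\times m$ matrices. The matrix $M$ has blocks

$$M^{\ell k}=2^{-(\ell-k-1)}W^\ell\cdots W^{k+1}\quad(\ell>k),$$

and is zero elsewhere. In particular $M^{\ell,\ell-1}=W^\ell$. The symmetric matrix $\Sigma$ has diagonal blocks $\Sigma^\ell$ and blocks $\frac12M^{\ell k}\Sigma^k$ for $\ell>k$.

The third cumulant $T=\kappa_3(x)$ is approximately a sum of tensors on the planes $E_j$, and these tensors determine the pairs $(a_j,b_j)$. For $i\ne j$, the fourth cumulant $K=\kappa_4(x)$ then gives

$$M_{ji}\approx2\pi K(a_j^*,b_j^*,b_i^*,b_i^*),\qquad \Sigma_{ji}\approx2\pi K(a_j^*,b_j^*,a_i^*,b_i^*). \tag{2}$$

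Finally, the norm of a row of $M$ reveals the layer of its neuron.

**Algorithm 1: Deep ReLU network estimation**

1. For $k=1,\dots,4$, let $Y_k(x)$ be the $k$-th derivative at $t=0$ of $\exp\big(t\cdot x-\sum_{i<k}\hat\kappa_i(t,\dots,t)/i!\big)$. Let $\hat\kappa_k$ be the robust mean (Lemma 4) of $Y_k$ over a fresh quarter of the samples, symmetrized.
2. Run Algorithm 2 on $\hat T=\hat\kappa_3$ to obtain $m$ pairs $(\hat a_j,\hat b_j)$.
3. Form $\hat M$ and $\hat\Sigma$ from (2), using $\hat\kappa_4$ and the dual bases of these pairs. Set $\hat M_{jj}=0$ and $\hat\Sigma_{jj}=1$.
4. Sort the rows of $\hat M$ by increasing norm. Assign the first $n_1$ to layer 1, the next $n_2$ to layer 2, and so on.
5. Output the first diagonal block $\hat\Sigma^1$, the blocks $\hat W^\ell=\hat M^{\ell,\ell-1}$ for $2\le\ell<L$, and the matrix $\hat W^L$ with columns $2\hat a_i$, for $i$ in layer $L-1$.

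The components of $T$ have unequal strengths, so a leading eigenvector need not reveal the weaker ones. Algorithm 2 instead isolates a component by guessing its eigenvalues in several random matrices. Its parameters are

$$\Gamma=\Lambda^{C_1},\qquad \eta=\Lambda^{-C_0},\qquad \tau=\sqrt\eta,\qquad q=\lceil100\log d/\log\Lambda\rceil,$$

where $C_0\gg C_1\gg1$ are absolute constants. We identify a plane with its projector, and measure distances between planes in operator norm.

**Algorithm 2: Neuron estimation**

1. *Lift.* Let $Q$ be the spectral projector of $\Psi=\sum_i\hat T(e_i)\otimes\hat T(e_i)$ for eigenvalues of absolute value at least $1/\Gamma$. Draw independent $\gamma_1,\dots,\gamma_q\sim\mathcal N(0,I_d)$, and set $H_t=Q(\hat T(\gamma_t)\otimes I)Q$.
2. *List.* Go through all ways of choosing two points of $\tau\mathbb Z\cap[-1/\tau,1/\tau]$ for each $t$. Let $\Pi_t$ be the spectral projector of $H_t$ for eigenvalues within $\tau$ of its two points. Take the projector onto the top four eigenvectors of $\sum_t\Pi_t$. The top two eigenvectors of its partial trace span a candidate plane.
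3. *Test.* Keep a plane $P$ if $\|\hat T(a)(I-P)\|\le\eta^{1/3}$ for both vectors $a$ of an orthonormal basis, and the restriction of $\hat T$ to the plane has Frobenius norm at least $1/\Gamma$.
4. *Refine.* Replace $P$, $\lceil\log_2n\rceil$ times, by the top two-dimensional left singular space of the map $a\otimes a'\mapsto\hat T(Pa,Pa',\cdot)$. Discard it if it ends more than $\eta^{1/4}$ from where it started.
5. *Select.* Take a maximal subfamily with pairwise distances at least 1/2. Over this family, maximize $\sum_Py_P$ subject to $0\le y_P\le1$ and $\sum_Py_PP\preceq\eta^{-1}I$. Keep the planes with $y_P\ge1/2$.
6. *Fit.* In each plane, fit the form $\mu(a\cdot t)^3+3\alpha(a\cdot t)(b\cdot t)^2$ to the restriction of $\hat T$, in Frobenius norm. Search a grid of mesh $1/n$, subject to $|a|,|b|\le\Gamma$, $\sigma_{\min}[a,b]\ge1/\Gamma$ and $a\cdot b\ge1/\Gamma$. Drop pairs, or add arbitrary pairs satisfying these constraints, until there are $m$.

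Running times count arithmetic operations. Inverse polynomial accuracy suffices for the eigendecompositions and the semidefinite program.

## 4 Error Bounds for Parameter Estimation

The main result follows from two propositions. The first describes the cumulants of the output. For $t\in\mathbb R^d$, abbreviate $A_j=a_j\cdot t$ and $B_j=b_j\cdot t$.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold with probability at least $1-\delta/2$ over the weights.*

*(a) Let $T_j$ be the symmetric tensor of the form $\mu A_j^3+3\alpha A_jB_j^2$. Then*

$$T=\sum_jT_j+R_3, \tag{3}$$

$$K(t,t,t,t)=12\alpha\sum_{j,i}M_{ji}A_jB_j(\mu A_i^2+\alpha B_i^2)+12\alpha^2\sum_{j\ne i}\Sigma_{ji}A_jB_jA_iB_i+\sum_jK_j+R_4(t,t,t,t). \tag{4}$$

*Each $K_j$ is a quartic form in $A_j,B_j$ with coefficients $\tilde O(1)$, and $\|R_3\|_F+\|R_4\|_F\lesssim1$.*

*(b) We have $\|W^\ell\|\le6\sqrt\rho$ and $\|M\|+\|\Sigma\|+\|\sum_jP_j\|\lesssim1$. For all $j$ and all $i\ne j$,*

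$$|a_j|,|b_j|\lesssim1,\quad \sigma_{\min}[a_j,b_j]\gtrsim1,\quad a_j\cdot b_j\gtrsim1,\quad |b_j|^2\ge|a_j|^2/5,\quad \|P_iP_j\|\lesssim n^{-1/2}.$$

*(c) For $j$ in layer $\ell$, we have $\Sigma_{jj}=1+\tilde O(n^{-1/2})$ and $\sum_iM_{ji}^2=r_\ell+\tilde O(n^{-1/2})$, where $r_\ell=v^{-1}\sum_{k=0}^{\ell-2}(4v)^{-k}$.*

*Proof.* See Section 7. □

The remainders are only as large as $\tilde O(1)$ of the $m$ components. Outliers cause errors of the same size, which is why their probability need not decrease with the depth. The second proposition shows that such errors have a bounded total effect.

**Proposition 2.** *Suppose that Assumption 2 and the conclusions of Proposition 1 hold, and that $\hat T$ is symmetric with $\|\hat T-T\|_F\lesssim1$. Algorithm 2 runs in time $n^{O(1)}$. With probability at least $1-1/n$, its output can be indexed so that*

$$\sum_j\big(|\hat a_j-a_j|^2+|\hat b_j-b_j|^2+|\hat a_j^*-a_j^*|^2+|\hat b_j^*-b_j^*|^2\big)\lesssim1 .$$

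*Proof.* See Section 8. □

We can now state the main theorem.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and let $p>2/3$. Algorithm 1 uses $N=O(d^4\log d)$ samples and time $n^C$. With probability at least $1-\delta$ over the weights, the samples and the algorithm, there are permutation matrices $J_1,\dots,J_{L-1}$ such that, with $J_L=I$,*

$$\big\|\hat\Sigma^1-J_1W^1W^{1\mathsf T}J_1^{\mathsf T}\big\|_F+\sum_{\ell=2}^L\big\|\hat W^\ell-J_\ell W^\ell J_{\ell-1}^{\mathsf T}\big\|_F\le\Lambda^C. \tag{5}$$

*Proof.* See Section 9. □

Each target matrix has Frobenius norm $\Omega(\sqrt n)$ with high probability. For fixed $L$, $\rho$ and $\delta$, the relative error is therefore $\mathrm{polylog}(n)/\sqrt n$. It remains polynomially small when $L\log(2\rho)$ is a small multiple of $\log n$. This covers logarithmic depth with comparable widths. It also covers fixed depth with hidden layers wider than the output by a small power of $n$.

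For comparison, the single-layer bound of Bulusu et al. (2022) contains the term $(1-p)\|W\|_F^2$, which has order $n$ at our scaling. Their result holds for arbitrary weights, whereas ours needs Assumption 1.

The estimate also gives a generator. Project $\hat\Sigma^1$ onto the positive semidefinite cone and use its square root as the first layer. Clip the singular values of the other layers at $6\sqrt\rho$, and center the layers as in (1).

**Corollary 1.** *Under the conditions of Theorem 1, with probability at least $1-\delta$, the noiseless output laws of this generator and the true generator are within 2-Wasserstein distance $\Lambda^{O(1)}n^{1/4}$.*

*Proof.* See Section 10. □

A typical output has norm of order $\sqrt d$, so this relative error also vanishes. Our last result shows that the right side of (5) cannot be replaced by a vanishing quantity.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $p<1$ and $\xi\sim\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$. There is a randomized choice of $\mathcal D_{\rm out}$, depending on the weights, for which every estimator using any number of samples satisfies*

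$$\min_J\|\hat W^L-W^LJ\|_F\ge\sigma(1-p)/2$$

*with probability at least 1/3. The minimum is over permutation matrices.*

*Proof.* See Section 11. □

## 5 Conclusion

We showed that deep ReLU generators with Gaussian weights, centered pre-activations and $\Lambda\le n^c$ can be recovered in polynomial time from noisy, contaminated outputs, whether their layers expand or contract. The error is optimal up to $\Lambda^{O(1)}$ at constant noise and contamination levels. The result is theoretical: the exponents are not optimized and we report no simulations. Our bound does not tend to zero with $N$ when $p=1$. Removing this floor, and allowing general biases, remain open.

## 6 Toolbox

We collect the standard results used below.

**Lemma 1** (Gaussian inequalities; Janson, 1997; Vershynin, 2018).

*(a) For a standard Gaussian vector, $\mathrm{Var}f\le\mathbb E|\nabla f|^2$. If $f$ is 1-Lipschitz, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/2}$.*

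*(b) For a Hilbert-valued Gaussian polynomial of bounded degree, each fixed $L^k$ norm is at most a constant times the $L^2$ norm.*

*(c) Let $G$ be a $k\times k'$ standard Gaussian matrix with $k\ge n$. Then $\|G\|\le\sqrt k+\sqrt{k'}+\sqrt n$ with probability at least $1-e^{-n/2}$. For fixed $u,u'$, with probability at least $1-n^{-10}$,*

$$|k^{-1}Gu\cdot Gu'-u\cdot u'|\le C\sqrt{\log n/n}\,|u||u'| .$$

**Lemma 2** (Cumulants of products; Leonov, Shiryaev, 1959). *The joint cumulant of several products of random variables is a sum over those partitions of all their factors that connect the products. Each partition contributes the product of the joint cumulants of its blocks.*

**Lemma 3** (Symmetric matrices; Bhatia, 1997; Tropp, 2012). *Let all matrices be symmetric and $D\times D$.*

*(a) Let $\Pi$ be the spectral projector of $X$ for an interval, and $\Pi'$ that of $X'$ for a set at distance at least $\tau$ from the interval. Then $\|\Pi\Pi'\|\le\|X-X'\|/\tau$.*

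*(b) For fixed $X_i$ and independent standard Gaussians $\gamma_i$, we have $\|\sum\gamma_iX_i\|\le C\|\sum X_i^2\|^{1/2}\sqrt{\log D}$ with probability at least $1-D^{-10}$.*

*(c) If $X_1,\dots,X_q$ are independent, $0\preceq X_t\preceq I$ and $\mathbb EX_t\preceq\beta I$, then $\mathbb P(\|\sum X_t\|\ge q/8)\le D(8e\beta)^{q/8}$.*

**Lemma 4** (Robust mean). *Let $Y\in\mathbb R^D$ have covariance at most $\sigma^2I$. Given $CD\log D$ samples, each drawn from $Y$ with probability $p>2/3$ and otherwise arbitrary, a polynomial-time algorithm estimates $\mathbb EY$ within $C\sigma$, with probability at least $1-D^{-2}$.*

*Proof.* With this probability, at least 60% of the samples are clean and within $10\sigma\sqrt D$ of $\mathbb EY$. By the matrix Chernoff bound, their second moment about $\mathbb EY$ is at most $C\sigma^2I$. The filter of Zhu et al. (2022) has breakdown point 1/2, and estimates the mean of such a subset within $O(\sigma)$. □

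The next lemma uses adjusted polynomials, as in Liu, Li (2022). A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups.

**Lemma 5** (Cumulants of Lipschitz vectors). *Let $X$ be an $\tilde O(1)$-Lipschitz function of a standard Gaussian vector. For each fixed $k\ge2$, every flattening of $\kappa_k(X)$ has operator norm $\lesssim1$.*

*Proof.* Let $\phi(t)=\log\mathbb Ee^{t\cdot X}$, and let $Z_r$ be the $r$-th derivative of $e^{t\cdot X-\phi(t)}$ at zero. For $r\ge1$ we have $\mathbb EZ_r=0$. For a symmetric tensor $A$,

$$\partial_{X_i}\langle A,Z_r\rangle=r\langle A(e_i,\cdot),Z_{r-1}\rangle .$$

Lemma 1(a) and induction give $\mathbb E\langle A,Z_r\rangle^2\lesssim\|A\|_F^2$. Hence the matrix $\mathbb E[Z_r\otimes Z_{k-r}]$ has norm $\lesssim1$.

These matrices have generating function $e^{\phi(t+u)-\phi(t)-\phi(u)}$. Thus $\mathbb E[Z_r\otimes Z_{k-r}]$ is a sum of tensor products of cumulants, over partitions whose blocks all meet both index groups. The partition with one block gives the desired flattening. Every other term is a Kronecker product of flattenings of lower order, so induction on $k$ finishes the proof. □

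## 7 Proof of Proposition 1

We first analyze one layer, then sum over the layers, and finally prove parts (b) and (c).

### 7.1 One layer

By Lemma 1(c), $\|W^\ell\|\le6\sqrt\rho$ for all $\ell$, except with probability $Le^{-n/2}$. Every product of consecutive weight matrices then has norm at most $(6\sqrt\rho)^L\lesssim1$. The same bound holds for the Lipschitz constant of every $h^\ell$.

Fix $\ell$ and condition on the earlier layers. Write $h=h^{\ell-1}$ and $s=s_\ell$. Let $w_j$ be the rows of $W^\ell$, and put $g_j=w_j\cdot h$ and $c_j=\mathrm{Cov}(h,g_j)$. We first show that, with probability $1-O(n^{-5})$, every layer satisfies

$$t_\ell:=s\,\mathbb E_z|h|^2=1+\tilde O(n^{-1/2}). \tag{6}$$

We have $t_1=1$. Suppose that $t_\ell\in[1/2,2]$. The functions

$$f_1(w)=\mathbb E_z\mathrm{ReLU}(w\cdot h),\qquad f_2(w)=\big(\mathbb E_z\mathrm{ReLU}(w\cdot h)^2\big)^{1/2}$$

are $\tilde O(1)$-Lipschitz. We have $\mathbb E_wf_2^2=t_\ell/2$, and concentration of $|h|$ gives $\mathbb E_wf_1=\sqrt{t_\ell/(2\pi)}+\tilde O(n^{-1/2})$. By Lemma 1(a), every neuron therefore has $\mathrm{Var}_z\mathrm{ReLU}(g_j)=vt_\ell+\tilde O(n^{-1/2})$. So $t_{\ell+1}=t_\ell+\tilde O(n^{-1/2})$, with a bound uniform in $\ell$. Summing proves (6).

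Say that a function $F$ has *rank at least $k$* if $\mathbb E[F(\gamma)\gamma^i]=0$ for all $0\le i<k$.

**Lemma 6.** *Let $F$ be a fixed function of polynomial growth and rank at least $k$. Let $Z=Z(z)$ be a vector that does not depend on $w_j$. Then*

$$\mathbb E_{w_j}\big|\mathbb E_z[F(g_j)Z]\big|^2\lesssim n^{-k/2}\,\mathbb E_z|Z|^2 .$$

*Proof.* Let primes denote an independent copy of $z$. Given $z,z'$, the pair $(w_j\cdot h,w_j\cdot h')$ is Gaussian with covariance $I_2+\Delta$. By (6) and Lemma 1(a), every fixed $L^r$ norm of $\|\Delta\|$ is $\lesssim n^{-1/2}$. The left side of the claim equals $\mathbb E_{z,z'}[G(\Delta)\,Z\cdot Z']$, where $G(\Delta)=\mathbb E_{w_j}[F(w_j\cdot h)F(w_j\cdot h')]$.

For $\|\Delta\|\le1/2$, expand the bivariate density in $\Delta$. The term of order $i$ is the standard density times a polynomial of degree at most $2i$. If $i<k$, each monomial has degree below $k$ in one of the two variables, so it contributes zero. Together with polynomial growth for larger $\Delta$, this gives $|G(\Delta)|\le C\|\Delta\|^k(1+\|\Delta\|)^C$. Now apply Cauchy–Schwarz. □

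**Lemma 7.** *Let $F_1,\dots,F_r$ be fixed even functions of polynomial growth, and put $\alpha_i=\mathbb E[F_i(\gamma)(\gamma^2-1)]$. For distinct $j_1,\dots,j_r$, consider the tensor*

$$\kappa\big(F_1(g_{j_1}),\dots,F_r(g_{j_r}),h,\dots,h\big)$$

*with $f$ copies of $h$, where $r\ge1$ and $2\le r+f\le4$. It equals a main term plus an error whose expected squared Frobenius norm is $\lesssim n^{-r}$. Evaluated at $u^{\otimes f}$, the main term is*

$$\begin{array}{ll}
\alpha_1(c_{j_1}\cdot u)^2&\text{if }(r,f)=(1,2),\\
3\alpha_1(c_{j_1}\cdot u)\,\kappa(g_{j_1},u\cdot h,u\cdot h)&\text{if }(r,f)=(1,3),\\
2\alpha_1\alpha_2\Sigma^\ell_{j_1j_2}(c_{j_1}\cdot u)(c_{j_2}\cdot u)&\text{if }(r,f)=(2,2),
\end{array}$$

*and it is zero otherwise.*

*Proof.* **Reduction to polynomials.** Write each $F_i$ as a combination of even Hermite polynomials $\mathrm{He}_k$ with $k<20$, plus a remainder of rank at least 20. Constants do not affect the cumulant. A term containing a remainder $F$ has the form $\mathbb E_z[F(g_{j_i})Z]$. Here $Z$ is built from the other arguments and their moments, so it is independent of $w_{j_i}$ and $\mathbb E|Z|^2\lesssim n^3$. Lemma 6 bounds the mean square of this term by $\tilde O(n^{-7})$.

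It remains to treat $F_i=\mathrm{He}_{k_i}$ with even $k_i\ge2$. We have $\mathrm{He}_k(g_j)=\mathbb E_{\gamma_j}(g_j+\mathrm i\gamma_j)^k$, with independent standard Gaussians $\gamma_j$. Since the indices are distinct, the joint cumulant is unchanged if we drop these inner expectations. Lemma 2 therefore applies, with $k_i$ factors for neuron $j_i$ and one factor for each copy of $h$.

Singleton blocks vanish. A block consisting of exactly two factors of the same neuron has value $\mathrm{Var}(g_j)-1$. Every other block is a cumulant tensor of $h$, contracted with the appropriate rows $w_j$.

**The size of a block.** Suppose that a block $B$ involves $r_B$ distinct neurons. Connectedness gives $r_B\ge1$. We claim that its mean squared Frobenius norm is $\lesssim n^{1-r_B}$, and is $\lesssim n^{-r_B}$ if some neuron occurs in it more than once.

Let $A$ be a symmetric tensor independent of the row $w$. Expand $w^{\otimes k}$ into terms with $i$ copies of $sI$ and a Wick power of order $k-2i$. This gives

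$$\mathbb E\|A(w^{\otimes k},\cdot)\|_F^2\le C_k\,s^k\sum_{i\le k/2}\|A(I^{\otimes i},\cdot)\|_F^2 . \tag{7}$$

Each contraction with $I$ multiplies the squared norm by $\lesssim n$. For $k\ge1$, the right side is therefore $\lesssim\|A\|_F^2/n$. By Lemma 5, a cumulant tensor of $h$ has $\|A\|_F^2\lesssim n$. Contracting one neuron at a time proves the first claim.

For the second claim, contract the repeated neuron first, so that $k\ge2$. If the cumulant has order at least three, Lemma 5 gives $\|A(I,\cdot)\|_F^2\lesssim n$. Hence $\|A(I^{\otimes i},\cdot)\|_F^2\lesssim n^{\max(i,1)}$, and (7) is $\lesssim1/n$. Each remaining neuron gains a further factor $\tilde O(1/n)$. If the order is two, the block is $w^{\mathsf T}\mathrm{Cov}(h)w-1$, whose mean square is $\lesssim1/n$ by (6).

**The surviving partitions.** The incidence graph between neurons and blocks is connected. Thus $\sum_B(r_B-1)\ge r-1$, with equality only for a tree. By Lemma 1(b) and Hölder's inequality, a partition has mean square $\lesssim n^{-r}$ unless this graph is a tree and no block repeats a neuron.

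In such a tree, neuron $j_i$ has degree $k_i\ge2$, so all leaves are blocks. Each leaf contains a copy of $h$, because singletons vanish. The number of leaves is therefore at most $f\le3$. This forces $k_i=2$ for every $i$, and $f\ge2$.

Only the three stated cases remain. They have 2, 6 and 8 partitions, respectively. The coefficient of $\mathrm{He}_2$ in $F_i$ is $\alpha_i/2$, which gives the main terms. □

Apply Lemma 7 with $F_i\in\{\psi,\psi^2,\psi^3\}$, and sum the squared errors over the $\tilde O(n^r)$ choices of indices. Lemma 6 with $Z=1$ and rank two also gives

$$\mathbb E\sum_j\big(\mathbb E_z\psi(g_j)^k-\mathbb E\psi(\gamma)^k\big)^2\lesssim1\qquad(k\le3).$$

By Markov's inequality, all these sums are $\lesssim1$, except with probability $\delta/(4L)$.

We must also handle repeated indices. Let $\psi_j=\psi(g_j)-\mathbb E_z\psi(g_j)$. Its powers are combinations of powers of $\psi(g_j)$ with coefficients $\tilde O(1)$. For centered $X,Y$,

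$$\begin{aligned}
\kappa(\psi_j,\psi_j,X)&=\kappa(\psi_j^2,X),\\
\kappa(\psi_j,\psi_j,X,Y)&=\kappa(\psi_j^2,X,Y)-2\kappa(\psi_j,X)\kappa(\psi_j,Y),\\
\kappa(\psi_j,\psi_j,\psi_j,X)&=\kappa(\psi_j^3,X)-3\,\mathrm{Var}(\psi_j)\,\kappa(\psi_j,X).
\end{aligned}$$

Let $X,Y$ range over the coordinates of $h$ and the $\psi_l$ with $l\ne j$. The case $r+f=2$ gives $\sum_{j,X}\kappa(\psi_j,X)^2\lesssim1$. So the correction terms have total Frobenius norm $\lesssim1$. The other terms are covered by Lemma 7, after a second use of the first identity when $X=Y=\psi_l$. The only new main term comes from $\kappa(\psi_j^2,h,h)$, and it is an $\tilde O(1)$ multiple of $c_j\otimes c_j$. On the diagonal, $\sum_j(\kappa_3(\psi_j)-\mu)^2\lesssim1$ and $\kappa_4(\psi_j)=\tilde O(1)$.

For $X=u\cdot h+\sum_jy_j\psi_j$, multilinearity now gives

$$\kappa_3(X)\simeq\kappa_3(u\cdot h)+\sum_j\big[\mu y_j^3+3\alpha y_j(c_j\cdot u)^2\big], \tag{8}$$

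$$\begin{aligned}\kappa_4(X)\simeq{}&\kappa_4(u\cdot h)+12\alpha\sum_jy_j(c_j\cdot u)\,\kappa(g_j,u\cdot h,u\cdot h)\\&+12\alpha^2\sum_{j\ne l}\Sigma^\ell_{jl}\,y_j(c_j\cdot u)\,y_l(c_l\cdot u)+\sum_jK_j(y_j,c_j\cdot u).\end{aligned} \tag{9}$$

Here $\simeq$ means that the difference, as a symmetric tensor in $(u,y)$, has Frobenius norm $\lesssim1$. The $K_j$ are quartic forms with coefficients $\tilde O(1)$. Since these are statements about whole tensors, we may substitute vectors that depend on the weights.

### 7.2 Summing over the layers

Let $X_\ell=t\cdot V_\ell h^\ell$. Then

$$X_\ell=X_{\ell-1}+\sum_{j\in\text{layer }\ell}A_j\psi_j,\qquad \mathrm{Cov}(X_{\ell-1},g_j)=B_j .$$

The variable $X_0$ is Gaussian. The noise $\xi$ does not change cumulants of order three or four. Summing (8) over the layers therefore proves (3). Each of the $L$ errors is transformed by a single linear map of norm $\lesssim1$, so their sum is still $\lesssim1$.

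The same argument applies to the vector $(g^\ell,V_{\ell-1}h^{\ell-1})$, which is a linear image of $h^{\ell-1}$. For an earlier neuron $i$, the coordinates of its two vectors in the direction of $g_j$ are $M_{ji}$ and $\Sigma_{ji}$. Polarizing gives

$$\kappa(g_j,X_{\ell-1},X_{\ell-1})=\sum_{i\text{ before layer }\ell}\big[M_{ji}(\mu A_i^2+\alpha B_i^2)+2\alpha\Sigma_{ji}A_iB_i\big]+D_j(t,t),$$

where $\sum_j\|D_j\|_F^2\lesssim1$. Insert this into (9) and sum over $\ell$. The additional error in layer $\ell$ satisfies

$$\Big\|\sum_ja_j\otimes b_j\otimes D_j\Big\|_F^2\le\|V_\ell\|^2\max_j|b_j|^2\sum_j\|D_j\|_F^2\lesssim1 .$$

A pair of neurons from different layers receives the coefficient $24\alpha^2\Sigma_{ji}$, which (4) splits between its two orders. This proves (a).

### 7.3 Geometry

Lemma 1(a) gives $\|\Sigma^\ell\|\lesssim1$. The upper bounds on $M$, $\Sigma$, $a_j$ and $b_j$ follow.

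Apply Lemma 1(c) successively to $W^{\ell+1},\dots,W^L$. For vectors $u,u'$ determined by the first $\ell$ layers, it gives

$$V_\ell u\cdot V_\ell u'=\lambda_\ell\big(u\cdot u'+\tilde O(n^{-1/2})|u||u'|\big),\qquad \lambda_\ell=\prod_{k>\ell}\frac{n_ks_k}4, \tag{10}$$

where $1\lesssim\lambda_\ell\lesssim1$. It therefore suffices to study the vectors $e_j$ and $\Sigma^\ell e_j$ within layer $\ell$.

Write $W=W^\ell$ and $S=\mathrm{Cov}(h^{\ell-1})$, so that $\Sigma^\ell e_j=WSw_j$. Let $W_{-j}$ and $W_{-jl}$ denote $W$ with the indicated rows deleted. By (6) and Gaussian concentration, $\Sigma_{jj}=1+\tilde O(n^{-1/2})$. In particular $|Sw_j|\ge\Sigma_{jj}/|w_j|\gtrsim1$. Lemma 1(c), applied to the other rows, gives

$$\sum_{l\ne j}(\Sigma^\ell_{jl})^2=|W_{-j}Sw_j|^2\gtrsim1 .$$

With (10), this proves the bounds on $\sigma_{\min}[a_j,b_j]$, $a_j\cdot b_j$ and $|b_j|/|a_j|$. It follows that $P_j\preceq\Lambda^C(a_ja_j^{\mathsf T}+b_jb_j^{\mathsf T})$, and hence $\|\sum_jP_j\|\lesssim1$.

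For $l\ne j$ in the same layer, the relevant inner products are

$$w_j^{\mathsf T}Sw_l\quad\text{and}\quad w_j^{\mathsf T}SW_{-jl}^{\mathsf T}W_{-jl}Sw_l+\Sigma_{jl}(\Sigma_{jj}+\Sigma_{ll}).$$

The vectors of an earlier neuron have the form $V_\ell Wu$, where $u=\tilde O(1)$ is independent of $W$. For these, the relevant inner products are

$$w_j\cdot u\quad\text{and}\quad w_j^{\mathsf T}SW_{-j}^{\mathsf T}W_{-j}u+\Sigma_{jj}\,w_j\cdot u .$$

Up to bounded factors, every term pairs $w_j$ with an independent vector of norm $\lesssim1$. All are therefore $\tilde O(n^{-1/2})$. This proves (b).

Finally, for $\ell\ge2$ we have $|w_j|^2=1/v+\tilde O(n^{-1/2})$. Multiplying a row vector on the right by an independent $W^k/2$, with $k\ge2$, multiplies its squared norm by $(4v)^{-1}(1+\tilde O(n^{-1/2}))$. Summing over the blocks of a row of $M$ proves (c).

Each estimate in this subsection fails with probability $O(Ln^{-10})$, and there are $O(m^2)$ of them. A union bound completes the proof. □

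## 8 Proof of Proposition 2

We first take $C_1$ large in terms of the constants in the hypotheses. Until $C_0$ is fixed below, the constants in $\lesssim$ do not depend on $C_0$.

By Lemma 5, $\|\hat T(u)\|_F\lesssim|u|$ for all $u$. Define

$$\varepsilon_j=\max_{a\in E_j,\,|a|=1}\|\hat T(a)-T_j(a)\| .$$

For such $a$ and $i\ne j$, we have $\pm T_i(a)\preceq\tilde O(n^{-1/2})P_i$. Thus $\|\sum_{i\ne j}T_i(a)\|\lesssim n^{-1/2}$. The tensor $R=\hat T-\sum_jT_j$ satisfies

$$\sum_j\|R(P_j\cdot,\cdot,\cdot)\|_F^2\le\Big\|\sum_jP_j\Big\|\,\|R\|_F^2\lesssim1 .$$

Consequently

$$\sum_j\varepsilon_j^2\lesssim1 . \tag{11}$$

Call $j$ *good* if $\varepsilon_j\le\eta$. All but $\tilde O(\eta^{-2})$ neurons are good.

Each component is a sum of two cubes:

$$T_j=u_+^{\otimes3}+u_-^{\otimes3},\qquad u_\pm=(\mu/2)^{1/3}\big(a_j\pm\sqrt{\alpha/\mu}\;b_j\big). \tag{12}$$

Proposition 1(b) gives $|u_\pm|\lesssim1$ and $\sigma_{\min}[u_+,u_-]\gtrsim1$. Since $\alpha/\mu>14$ and $|b_j|^2\ge|a_j|^2/5$, we also have $|u_+\cdot u_-|\gtrsim1$.

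**Lifting.** Fix a good $j$, and write $E=E_j$, $P=P_j$ and $F=E\otimes E$. The operator

$$\Psi_j=\sum_iT_j(e_i)\otimes T_j(e_i)=\sum_{r,r'\in\{+,-\}}(u_r\cdot u_{r'})(u_r\otimes u_{r'})(u_r\otimes u_{r'})^{\mathsf T}$$

is supported on $F$. Its four eigenvalues there have absolute value $\gtrsim1$, hence at least $2/\Gamma$.

Identify $a\otimes u$ with the matrix $au^{\mathsf T}$. Then $\Psi(a\otimes u)=\hat T(a)\hat T(u)$. For unit vectors $a'\in E$ and $u$, symmetry gives

$$\hat T(u)a'=\hat T(a')u=T_j(u)a'+\tilde O(\eta).$$

For a unit $a\in E$, we also have $\|(\hat T(a)-T_j(a))\hat T(u)\|_F\lesssim\eta$. Together these show that $\|\hat T(a)\hat T(u)-T_j(a)T_j(u)\|_F\lesssim\eta$. As $\dim E=2$, we obtain $\|(\Psi-\Psi_j)(P\otimes I)\|\lesssim\eta$.

Thus the eigenvectors of $\Psi_j$ in $F$ are approximate eigenvectors of $\Psi$, and $\Psi$ nearly annihilates $E\otimes E^\perp$. The same holds with the two factors exchanged. The definition of $Q$ now gives

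$$Q(P\otimes I)=P\otimes P+\tilde O(\eta),\qquad Q(I\otimes P)=P\otimes P+\tilde O(\eta). \tag{13}$$

**Listing.** Write $\gamma_t=e+f$, where $e=P\gamma_t$ and $f=(I-P)\gamma_t$ are independent. With probability $1-O(n^{-10})$,

$$|e|\lesssim1,\qquad \|\hat T(f)\|\lesssim1,\qquad \|P\hat T(f)P\|\lesssim\eta .$$

The second bound is Lemma 3(b), since $\|\sum_i\hat T(e_i)^2\|=\max_{|u|=1}\|\hat T(u)\|_F^2$. The third holds because $\hat T(a,a',f)$ is a centered Gaussian of variance at most $\eta^2$, for unit $a,a'\in E$.

By (13), $Q(\hat T(e)\otimes I)Q=T_j(e)\otimes P+\tilde O(\eta)$. Similarly,

$$Q(\hat T(f)\otimes I)Q(P\otimes P)=P\hat T(f)P\otimes P+\tilde O(\eta)=\tilde O(\eta).$$

Hence, with respect to $F\oplus F^\perp$,

$$H_t=(T_j(e)\otimes P)\oplus H_t'+\tilde O(\eta), \tag{14}$$

where $H_t'$ is the compression of $Q(\hat T(f)\otimes I)Q$ to $F^\perp$. The matrix $H_t'$ is independent of $e$.

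Let $\bar e=e/|e|$. By (12), both eigenvalues of $T_j(\bar e)$ on $E$ have absolute value $\gtrsim|u_+\cdot\bar e|\,|u_-\cdot\bar e|$. One of these two factors is always $\gtrsim1$. The other is at least $\sqrt\tau$, except with probability $\lesssim\sqrt\tau$. The length $|e|$ is independent of $\bar e$ and has bounded density. So any fixed number lies within $3\tau$ of an eigenvalue of $T_j(e)|_E$ with probability $\lesssim\sqrt\tau$.

Let $\Pi_t'$ be the spectral projector of $H_t'$ for eigenvalues within $3\tau$ of those of $T_j(e)|_E$. Conditioning on $f$ gives

$$\mathbb E\,\Pi_t'\preceq\tilde O(\sqrt\tau)I\preceq(8\mathrm e\Lambda)^{-1}I$$

for large $C_0$. By Lemma 3(c) and the choice of $q$, we have $\|\sum_t\Pi_t'\|\le q/8$, except with probability $d^{-10}$.

Consider the choice in step 2 that uses the grid points nearest to the eigenvalues of $T_j(e)|_E$, for every $t$. Apply Lemma 3(a) to (14), one interval at a time. Since $\eta/\tau=\tau$, we get

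$$\|(I-\Pi_t)(P\otimes P)\|\lesssim\tau,\qquad |\Pi_tu|\le|\Pi_t'u|+\tilde O(\tau)\quad\text{for unit }u\perp F .$$

Thus $q^{-1}\sum_t\Pi_t$ acts as the identity on $F$ up to $\tilde O(\tau)$, and its compression to $F^\perp$ has norm at most 1/2. Its top four eigenvectors span a space within $\tilde O(\tau)$ of $F$. The partial trace of $P\otimes P$ is $2P$, so the resulting candidate is within $\tilde O(\tau)$ of $E$. This candidate passes the test in step 3.

By a union bound, this holds for all good $j$ with probability at least $1-1/n$. There are at most $(2\tau^{-2}+1)^{2q}=d^{O(1)}$ candidates, because $\Lambda\le d$.

**Testing.** Now let $P$ be any plane that passes the test, and let $j$ be good. For unit vectors $a$ in this plane and $a'\in E_j$, we have $\hat T(a)a'=T_j(a,a',\cdot)+\tilde O(\eta)$. Choose $a'$ orthogonal to $u_-$, and then to $u_+$. This gives

$$|u_\pm\cdot a|\;|(I-P)u_\pm|\lesssim\eta^{1/3}. \tag{15}$$

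Suppose that $\|PP_j\|\ge\Gamma^{-2}$. Then some $a$ has $|u_+\cdot a|\gtrsim1$ or $|u_-\cdot a|\gtrsim1$; assume the former. By (15), $u_+$ is within $\tilde O(\eta^{1/3})$ of the plane. Next take $a=Pu_+/|Pu_+|$. Since $|u_+\cdot u_-|\gtrsim1$, (15) gives the same conclusion for $u_-$. Hence $\|P-P_j\|\lesssim\eta^{1/3}$. We say that $P$ has *type $j$*.

Otherwise $\|PP_j\|<\Gamma^{-2}$ for every good $j$, and we call $P$ *spurious*. The restriction of $\sum_{j\text{ good}}T_j$ to a spurious plane has norm at most

$$\Lambda^C\sum_{j\text{ good}}\|PP_j\|^3\le\Lambda^{C'}\Gamma^{-2}\le\frac1{2\Gamma},$$

where $C$ and $C'$ do not depend on $C_1$. Therefore $R'=\hat T-\sum_{j\text{ good}}T_j$ satisfies

$$\|R'(P\cdot,\cdot,\cdot)\|_F\ge\frac1{2\Gamma}. \tag{16}$$

**Refining.** Suppose that $\|P-P_j\|=\varepsilon\le1/2$. Take unit vectors $a,a'$ in the plane $P$, and split each into its components in $E_j$ and $E_j^\perp$. This gives

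$$\hat T(a,a',\cdot)=T_j(a,a',\cdot)+\tilde O(\varepsilon_j+\varepsilon^2).$$

The map defined by the first term has range $E_j$, and its second singular value is $\gtrsim1$. One step therefore replaces $\varepsilon$ by $\tilde O(\varepsilon_j+\varepsilon^2)$.

For large $C_0$, every plane of type $j$ survives step 4 and ends within $\tilde O(\varepsilon_j+1/n)$ of $E_j$. A surviving spurious plane has moved by at most $\eta^{1/4}$. It remains nearly orthogonal to every good plane, and satisfies (16) with $1/(4\Gamma)$ on the right.

**Selecting.** The maximal family in step 5 contains exactly one plane of each good type. By (11), the sum of these projectors has norm at most $2\|\sum_jP_j\|+\tilde O(1)\le\eta^{-1}$. Their indicator vector is therefore feasible.

We now fix $C_0$ and absorb it into $\lesssim$. The optimum is at least $m-\tilde O(1)$, and $\|R'\|_F\lesssim1$. For every feasible $y$,

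$$\frac1{16\Gamma^2}\sum_{P\text{ spurious}}y_P\le\sum_Py_P\|R'(P\cdot,\cdot,\cdot)\|_F^2\le\eta^{-1}\|R'\|_F^2\lesssim1 .$$

So the optimum puts weight $m-\tilde O(1)$ on the planes of good type, of which there are at most $m$. Step 5 keeps all but $\tilde O(1)$ of them, and only $\tilde O(1)$ spurious planes.

**Fitting.** For a kept plane of type $j$, put $\varepsilon=\varepsilon_j+1/n$. The projection of $(a_j,b_j)$ onto the plane, rounded to the grid, is admissible. Hence the fitted tensor $\hat u_+^{\otimes3}+\hat u_-^{\otimes3}$ is within $\tilde O(\varepsilon)$ of $T_j$.

Contract both tensors with the vector $u\in E_j$ that satisfies $u\cdot u_+=1$ and $u\cdot u_-=0$. This gives

$$u_+u_+^{\mathsf T}=(u\cdot\hat u_+)\hat u_+\hat u_+^{\mathsf T}+(u\cdot\hat u_-)\hat u_-\hat u_-^{\mathsf T}+\tilde O(\varepsilon).$$

The left side has rank one, and $[\hat u_+,\hat u_-]$ is well conditioned. So one coefficient is $\tilde O(\varepsilon)$, and the other fitted vector is parallel to $u_+$ up to $\tilde O(\varepsilon)$. The same argument applies to $u_-$. Comparing the coefficients of the two independent cubes then shows that the vectors themselves agree up to $\tilde O(\varepsilon)$, after a possible swap.

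A swap changes the sign of $b_j$, which the constraint $\hat a_j\cdot\hat b_j>0$ excludes. Thus the pair and its dual basis have error $\tilde O(\varepsilon)$. Match the remaining $\tilde O(1)$ pairs arbitrarily. Their vectors and dual vectors all have norm $\lesssim1$. Summing the squared errors with (11) completes the proof. □

## 9 Proof of Theorem 1

Work on the event of Proposition 1. Then $x$ is an $\tilde O(1)$-Lipschitz function of a standard Gaussian vector. We bound in turn the errors in the cumulants, in (2), and in the assignment to layers.

**Cumulants.** Let $Y_0'=1$ and $Y_k'=Y_k-\hat\kappa_k$. We show by induction that

$$\|\hat\kappa_k-\kappa_k(x)\|_F\lesssim1\quad\text{and}\quad\mathbb E\langle A,Y_k'\rangle^2\lesssim\|A\|_F^2,$$

where the expectation is over a new clean sample.

For symmetric $A$, we have $\partial_{x_i}\langle A,Y_k\rangle=k\langle A(e_i,\cdot),Y_{k-1}'\rangle$. Lemma 1(a) and the induction hypothesis give $\|\mathrm{Cov}(Y_k)\|\lesssim1$. Lemma 4 then gives $\|\hat\kappa_k-\mathbb EY_k\|_F\lesssim1$, which proves the second claim.

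By the generating function, $\mathbb EY_k-\kappa_k(x)$ is a bounded sum of tensor products of the errors $\kappa_i(x)-\hat\kappa_i$ with $i<k$. Its Frobenius norm is $\lesssim1$, which proves the first claim. The four calls use $O(d^4\log d)$ samples, and Proposition 2 now applies.

**Formula (2) with exact inputs.** We use the inequality

$$\sum_j\langle X,u_j\otimes u_j'\rangle^2\le\Big\|\sum_ju_ju_j^{\mathsf T}\Big\|\,\max_j|u_j'|^2\,\|X\|_F^2 . \tag{17}$$

For the dual vectors, the factor multiplying $\|X\|_F^2$ is $\lesssim1$. Applying (17) twice shows that $R_4$ contributes Frobenius norm $\lesssim1$ to either matrix in (2).

The rest of (4) is a bounded sum of tensors $\sum_{k,l}S_{kl}U_k\otimes U_l'$, with their four slots permuted. Here $\|S\|\lesssim1$, and $U_k,U_k'\in E_k\otimes E_k$ have norm $\lesssim1$. The terms $K_j$ have this form with $S=I$. Contract such a tensor with two dual vectors from $E_j$ and two from $E_i$, where $i\ne j$. There are two cases.

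- Each of $U_k$ and $U_l'$ receives one vector from each plane. The result is then $\lesssim\sum_k\|P_jP_k\|^2\|P_iP_k\|^2\lesssim1/n$. These entries have total Frobenius norm $\lesssim1$.
- The two vectors of each plane go to the same factor. The results are then entries of $GSG'^{\mathsf T}$ or its transpose. The matrices $G$ and $G'$ have diagonal entries $\tilde O(1)$ and other entries $\tilde O(1/n)$. Replacing them by their diagonals changes the product by $\lesssim1$ in Frobenius norm.

Up to this error, we may therefore evaluate (4) as if the planes were mutually orthogonal. The monomial $A_jB_jB_i^2$ has coefficient $12\alpha^2M_{ji}$, and its symmetric tensor takes the value 1/12 on $(a_j^*,b_j^*,b_i^*,b_i^*)$. The monomial $A_jB_jA_iB_i$ has coefficient $24\alpha^2\Sigma_{ji}$, and its tensor takes the value 1/24 on $(a_j^*,b_j^*,a_i^*,b_i^*)$. Since $\alpha^2=1/(2\pi)$, both formulas in (2) hold with total Frobenius error $\lesssim1$.

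**Estimated inputs.** By Proposition 2, the factor in (17) is also $\lesssim1$ for the estimated dual vectors. Replacing $K$ by $\hat\kappa_4$ therefore costs $\lesssim1$.

Now replace the dual vectors one slot at a time. Let $\Delta_j$ be the error in a vector of neuron $j$, and let $u_j$ be the other vector of that neuron in the contraction. By (17) and Lemma 5, the squared change, summed over the other index, is

$$\lesssim\|K(\Delta_j,u_j,\cdot,\cdot)\|_F^2\lesssim|\Delta_j|^2 .$$

Proposition 2 bounds the sum over $j$. Proposition 1(c) controls the diagonal of $\hat\Sigma$. Hence

$$\|\hat M-M\|_F+\|\hat\Sigma-\Sigma\|_F\lesssim1 . \tag{18}$$

**Layers.** Since $4v<2$, we have $r_{\ell+1}-r_\ell\ge2^{-L}$. By (18) and Proposition 1(c), all but $k\lesssim1$ rows of $\hat M$ have squared norm within $2^{-L}/3$ of the value for their layer. Sorting places the layers of these rows in the correct order. At most $(2L+1)k\lesssim1$ indices are therefore assigned to a wrong layer.

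Change the matching on these indices so that it respects the layers. Every row and column involved has norm $\lesssim1$, so (18) and Proposition 2 still hold. Finally, recall that $\Sigma^1=W^1W^{1\mathsf T}$, $M^{\ell,\ell-1}=W^\ell$ and $V_{L-1}=W^L/2$. This proves (5).

The total failure probability is at most $\delta/2+O(1/n)\le\delta$. Every step takes time $d^{O(1)}=n^{O(1)}$, with an absolute exponent. □

## 10 Proof of Corollary 1

Relabel the neurons as in Theorem 1. The adjustments are Frobenius projections onto convex sets containing the true matrices, so they do not increase the errors.

Couple the first layers as $g^1=(\Sigma^1)^{1/2}z'$ and $\hat g^1=(\hat\Sigma^1)^{1/2}z'$, with a common standard Gaussian $z'$. For positive semidefinite $X,Y$, the quantity $\|X^{1/2}-Y^{1/2}\|_F^2$ is at most the nuclear norm of $X-Y$ (Powers, Størmer, 1970). Hence

$$\mathbb E|\hat g^1-g^1|^2\le\sqrt{n_1}\,\|\hat\Sigma^1-\Sigma^1\|_F\lesssim\sqrt n .$$

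ReLU and centering are both contractions in $L^2$. Therefore

$$\|\hat g^\ell-g^\ell\|_{L^2}\le6\sqrt\rho\,\|\hat g^{\ell-1}-g^{\ell-1}\|_{L^2}+\|\hat W^\ell-W^\ell\|_F\,\|\mathrm{Cov}(h^{\ell-1})\|^{1/2}.$$

The last term is $\lesssim1$, and $(6\sqrt\rho)^L\lesssim1$. Iterating proves the claim. □

## 11 Proof of Theorem 2

Let $\tilde W$ be an independent copy of $W^L$. Put $W'=W^L\cos\theta+\tilde W\sin\theta$, where $2(1-\cos\theta)=\sigma^2(1-p)^2/d$. The pair $(W^L,W')$ is exchangeable. Keep the earlier layers the same in both networks, and let $\Delta=W'-W^L$.

The rows of $\Delta$ are independent Gaussian vectors. By (6) and Chebyshev's inequality, with probability $1-O(1/n)$,

$$\mathbb E_z|\Delta h^{L-1}|^2\le2\sigma^2(1-p)^2\quad\text{and}\quad\|\Delta\|_F>\sigma(1-p).$$

With the same probability, every column of $\Delta$ has norm $\tilde O(n^{-1/2})$, while distinct columns of $W^L$ are at distance $\gtrsim1$. The identity then minimizes $\|W'-W^LJ\|_F$ over permutations.

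Two Gaussians with covariance $\sigma^2I$ and means at distance $r$ have total variation distance at most $r/(\sigma\sqrt{2\pi})$. Coupling the inputs shows that the two clean output laws $\mathcal D,\mathcal D'$ are within total variation distance $1-p$.

We finish with the two-point construction of Chen et al. (2018). The measure $p\max(\mathcal D,\mathcal D')$ has mass at most $p(2-p)\le1$. Add mass at the origin to make it a probability measure. The result dominates both $p\mathcal D$ and $p\mathcal D'$, so it is a valid contaminated law for either network.

The adversary draws $\tilde W$ and uses this law whenever the above conditions hold for both orderings of the pair. On that event, the samples carry no information about which member of the pair is the true matrix. No estimate is within distance less than $\sigma(1-p)/2$ of both, even after permuting columns. Every estimator therefore fails with probability at least $\frac12(1-O(1/n))\ge\frac13$. □
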